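# Identifying near-optimal decisions in linear-in-parameter bandits: minimax sample complexity and the gain from adaptive sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner samples decisions from a compact set and observes noisy rewards whose mean is linear in $f$ known features. With probability $1-\delta$, it must return a set that contains every optimal decision and only $\varepsilon$-optimal ones. At constant confidence, the algorithm of Bhat and Amballa takes at least order $f^2/\varepsilon^2$ samples. Known fixed-design methods take order $w^2/\varepsilon^2$, where $w\le f$ is a Gaussian width. We study how much further this can be reduced. We give an adaptive algorithm that beats the width bound by a factor $(\ln f)^{1/3}$ on an $\ell_q$ ball and by a factor $\ln f$ on another symmetric convex body. We prove that $\ln f$ is the largest gain possible on any set with an irreducible symmetry group. On an arbitrary compact set the gain is at most of order $\ln^4 f$, so the minimax sample complexity is determined up to logarithms for every decision set. Finally, we find the sharp leading constant for the unit sphere and the exact order for univariate polynomial rewards.

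## 1 INTRODUCTION

In best-arm identification with fixed confidence, a learner tries to certify a good decision from as few noisy trials as possible [Even-Dar et al., 2006]. When the mean reward is linear in a feature vector, each trial carries information about all decisions, and the task becomes one of experimental design [Soare et al., 2014; Jedra and Proutiere, 2020].

Bhat and Amballa [2022] formulated a set-valued version for compact decision sets. The output must contain all maximizers of the mean reward, and all of its elements must be $\varepsilon$-optimal. Their algorithm VSBAI cycles through an $(L,m)$-volumetric spanner, that is, $m$ feature vectors that represent every other one with coefficients of Euclidean norm at most $L$. Under $\sigma$-sub-Gaussian noise, their main result (Theorem 4.4 there) bounds its sample complexity by

$$m\Big[1+\frac{64L^2\sigma^2}{\varepsilon^2}\Big(\frac f2\ln2+\ln\frac1\delta\Big)\Big],\qquad\text{where always } mL^2\ge f. \tag{1}$$

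The closest later work is that of Maiti et al. [2026], which builds on the Gaussian-width designs of Katz-Samuels et al. [2020]. For the task of returning *one* $\varepsilon$-optimal decision, they show that the optimal fixed design takes order $\sigma^2(w^2+f\ln(1/\delta))/\varepsilon^2$ samples. Their upper bound carries over to the set-valued task. For adaptive algorithms, their general lower bound is only of order $\sigma^2f\ln(1/\delta)/\varepsilon^2$, and they exhibit a set on which adaptivity saves a power of $f$.

That saving comes from discarding decisions that nearly tie with the one kept. The set-valued task forbids this, since a discarded decision may be optimal. The related task of returning *all* $\varepsilon$-optimal arms [Mason et al., 2020; Li et al., 2025] demands more than ours, so its lower bounds do not transfer.

In Section 3 we prove a lower bound for adaptive algorithms on every decision set. In Section 4 we give an algorithm that goes below the width bound, and we find the sharp constant on the sphere. Section 5 treats polynomial rewards. The table gives orders of magnitude at constant $\delta$, in units of $\sigma^2/\varepsilon^2$. In each row, (1) is at least of order $f^2$.

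| Decision set | From earlier work | This paper |
|---|---|---|
| Arbitrary | between $f$ and $w^2$ | at least $w^2/\ln^4f$ |
| Irreducible symmetry group | between $f$ and $w^2$ | at least $w^2/\ln f$, which is attained |
| The body $\mathcal X_\circ$ of Section 4.2 | at most $f\ln f$ | exactly $f$ |
| $\ell_q$ ball with dual exponent $\ln f$ | at most $f\ln f$ | at most $f(\ln f)^{2/3}$ |
| Sphere, deterministic budget | order $f^2$ | $(1+o(1))f^2$ |
| Polynomials of degree $f-1$ | between $f$ and $f\ln f$ | exactly $f\ln f$ |

Throughout, $c$ and $C$ are positive universal constants that may change between lines, and $\asymp$ means equality up to such constants. We write $|\cdot|$ for the Euclidean norm, $e_i$ for the coordinate vectors, $a_+=\max(a,0)$, and $G$ for a standard Gaussian vector of the appropriate dimension.

## 2 PROBLEM SETUP

Let $\mathcal D$ be a compact decision set and $\phi:\mathcal D\to\mathbb R^f$ a continuous feature map, with $f\ge2$. We assume that $\mathcal X=\phi(\mathcal D)$ spans $\mathbb R^f$. For $\theta\in\mathbb R^f$ put $g_\theta(s)=\theta^{\mathrm T}\phi(s)$. At epoch $t$ the learner picks $s_t\in\mathcal D$, with feature vector $x_t=\phi(s_t)$, and observes

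$$y_t=g_\mu(s_t)+\eta_t .$$

The parameter $\mu\in\mathbb R^f$ is unknown, while $\phi$ and the noise level $\sigma$ are known.

**Assumption 1.** The $\eta_t$ are i.i.d., centered and $\sigma$-sub-Gaussian.

**Assumption 2.** The $\eta_t$ are i.i.d. $\mathcal N(0,\sigma^2)$.

Our upper bounds hold under Assumption 1. Our lower bounds hold already in the special case of Assumption 2. In all proofs we rescale the rewards so that $\sigma=1$.

## 3 $(\varepsilon,\delta)$-PAC ALGORITHMS AND THEIR MINIMAX COMPLEXITY

An algorithm consists of a sampling rule, which may be adaptive and randomized, a stopping time $\tau$, and an output $S\subseteq\mathcal D$. A decision $s$ is $\varepsilon$-optimal for $\mu$ if $g_\mu(s)\ge\max g_\mu-\varepsilon$. We call $S$ *correct for $\mu$* if it contains every maximizer of $g_\mu$ and all its elements are $\varepsilon$-optimal. Correctness is assumed to be jointly measurable in $\mu$ and the history.

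**Definition 3.1.** An algorithm is $(\varepsilon,\delta)$-PAC if, for every $\mu$, it stops almost surely and its output is correct with probability at least $1-\delta$. The *minimax sample complexity* $N^*$ is the infimum of $\sup_\mu\mathbb E_\mu\tau$ over such algorithms under Assumption 2.

A *design* is a probability measure $\xi$ on $\mathcal X$, and $V_\xi=\int xx^{\mathrm T}\xi(dx)$. Following Maiti et al. [2026], define

$$w=\inf_{\xi:\,V_\xi\succ0}\ \mathbb E\max_{x\in\mathcal X}x^{\mathrm T}V_\xi^{-1/2}G .$$

Both $w$ and $N^*$ are unchanged by invertible linear maps of the features. Kiefer and Wolfowitz [1960] provide a design with $x^{\mathrm T}V_\xi^{-1}x\le f$ on $\mathcal X$, so $w\le f$. Maiti et al. show that $w^2\ge cf\ln f$ always holds.

We call $\mathcal X$ *irreducible* if it is invariant under a group of orthogonal maps that has no nontrivial invariant subspace. Any set invariant under permutations and sign changes of the coordinates is an example.

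**Theorem 3.2.** *For every pair $(\phi,\mathcal D)$, every $\varepsilon>0$ and every $\delta\le1/4$,*

$$N^*\ \ge\ \frac{c\,\sigma^2}{\varepsilon^2}\Big(\frac{w^2}{\ln^4f}+f\ln\frac1\delta\Big).$$

*If $\mathcal X$ is irreducible, the same bound holds with $\ln f$ in place of $\ln^4f$.*

The proof is in Appendix A. The difficulty is that an adaptive learner may locate the relevant part of $\mathcal D$ cheaply and ignore the rest. We prevent this by taking $\mu$ to be the image of a Gaussian vector under a proximal map. The Gaussian vector then splits into a term that gives the parameter and a term built from its optimal decisions. A correct output forces the learner to know something about both terms, and hence about their sum. An information inequality limits that knowledge under every sampling rule. The construction is inspired by the way Rothvoss [2017] projects a Gaussian vector to make many constraints tight.

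When many exact ties are available, a standard support-recovery argument (compare Castro [2014]) gives another bound. It is also proved in Appendix A.

**Lemma 3.3.** *Let $\mu_\varnothing,v_1,\dots,v_n\in\mathbb R^f$, with $\sum_jg_{v_j}^2\le1$ on $\mathcal D$. For $J\subseteq\{1,\dots,n\}$ put $\mu_J=\mu_\varnothing-2\varepsilon\sum_{j\in J}v_j$. Suppose there are decisions $p_1,\dots,p_n$ such that $p_j$ is optimal for $\mu_J$ when $j\notin J$, and is not $\varepsilon$-optimal for $\mu_J$ when $j\in J$. Then, for $\delta\le1/4$,*

$$N^*\ge\frac{\sigma^2n}{8\varepsilon^2}\ln\frac n\delta .$$

## 4 SCREEN: AN ADAPTIVE ALGORITHM

Our algorithm has two stages. It first learns a candidate set that contains the maximizer. It then approximates $g_\mu$ uniformly on that set only. We begin with the benchmark obtained by omitting the first stage.

### 4.1 THE FIXED-DESIGN BENCHMARK

Let $\mathcal C\subseteq\mathcal D$ be a compact set containing all maximizers of $g_\mu$. Suppose that the oscillation (maximum minus minimum) of $g_{\hat\mu}-g_\mu$ on $\mathcal C$ is at most $\varepsilon/2$. Then

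$$S=\{s\in\mathcal C:\ g_{\hat\mu}(s)\ge\max\nolimits_{\mathcal C}g_{\hat\mu}-\varepsilon/2\} \tag{2}$$

is correct for $\mu$. This is Proposition 4.1 of Bhat and Amballa [2022], applied on $\mathcal C$ after adding a constant to $g_{\hat\mu}$.

The choice $\mathcal C=\mathcal D$ gives the next bound. It is essentially due to Katz-Samuels et al. [2020] and Maiti et al. [2026], and we claim no novelty for it. Appendix B has a short proof.

**Proposition 4.1.** *Under Assumption 1, some fixed-design algorithm is $(\varepsilon,\delta)$-PAC with*

$$\tau\le C\big[f+\sigma^2\varepsilon^{-2}\big(w^2+f\ln(2/\delta)\big)\big].$$

For $\varepsilon\le\sigma$ and $\delta\le 1/4$, this bound and Theorem 3.2 determine $N^*$ within a factor $C\ln^4f$ on every decision set.

### 4.2 SPREAD DECISION SETS

In Sections 4.2 and 4.3 we identify decisions with their feature vectors. The following condition says that a maximizer can put a large weight on a coordinate only if that coordinate of the parameter stands out from most others.

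**Definition 4.2.** Let $\Lambda\ge1$. The set $\mathcal X$ is *$\Lambda$-spread* if the following hold.

1. It contains $\pm e_1,\dots,\pm e_f$, and $\|x\|_1\le3$ for all $x\in\mathcal X$.
2. For every $\theta\ne0$, the function $x\mapsto\theta^{\mathrm T}x$ has a unique maximizer $x(\theta)$ on $\mathcal X$.
3. If $\theta\neq 0$, $k\ge1$ is an integer and $|x_i(\theta)|>e^{\Lambda k}/f$, then at most $2f\,16^{-k}$ indices $j$, counting $i$, satisfy
$$|\theta_j|>|\theta_i|-2^{-k-2}\Lambda^{-1/2}\|\theta\|_\infty. \tag{3}$$

Our main example is the polar body $\mathcal X_\circ=\{x:x^{\mathrm T}z\le1\text{ for all }z\in\mathcal B\}$ of

$$\mathcal B=\Big\{z\in(-1,1)^f:\ \sum_{i=1}^f(1-z_i^2)^{-4}\le2f\Big\}.$$

The choice of a power function echoes the potentials with which Audibert and Bubeck [2009] removed a logarithm from minimax regret.

**Proposition 4.3.** *The body $\mathcal X_\circ$ is $9$-spread. If $\max(2,\ln f)\le p<\infty$ and $1/p+1/q=1$, the unit $\ell_q$ ball is $4p^{2/3}$-spread.*

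The proof is in Appendix B. Every set satisfying condition 1 has $w^2\asymp f\ln f$. The lower bound holds for all sets, and the uniform design on $e_1,\dots,e_f$ gives the upper bound.

### 4.3 SCREEN: DESCRIPTION AND ANALYSIS

The screening stage follows the pattern of median elimination [Even-Dar et al., 2006] and sequential halving [Karnin et al., 2013]. Unlike those methods, it does not rule out a dropped coordinate. The round in which a coordinate is dropped only limits the weight that the maximizer is expected to put on it.

We also use median elimination as a subroutine. Among $K$ arms it finds an $\varepsilon'$-optimal one with probability $1-\delta'$, using at most $CK(1+\sigma^2\varepsilon'^{-2}\ln(2/\delta'))$ samples. Its analysis needs only the sub-Gaussian tail bound for averages.

Run it on the arms $\pm e_i$ with $\varepsilon'=\varepsilon/24$ and $\delta'=\delta/6$. Estimate the mean of the returned arm within $\varepsilon/48$ with probability $1-\delta/6$, and add $\varepsilon/16$. With probability at least $1-\delta/3$, the resulting number $\hat r$ satisfies

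$$\|\mu\|_\infty\le\hat r\le\|\mu\|_\infty+\varepsilon/12. \tag{4}$$

**Algorithm 1 (SCREEN).** The inputs are $\varepsilon,\delta,\sigma,\Lambda$, and $C_0$ is a sufficiently large universal constant.

1. Compute $\hat r$. If $\hat r\le\varepsilon/6$, return $\mathcal X$.
2. Set $n=\lceil C_0\Lambda\sigma^2\varepsilon^{-2}\ln(2/\delta)\rceil$ and $I_0=\{1,\dots,f\}$.
3. For $k=1,2,\dots$, while $I_{k-1}\neq\varnothing$, sample $e_i$ a fresh $8^kn$ times for each $i\in I_{k-1}$. Let $I_k$ consist of the $\lfloor4f16^{-k}\rfloor$ indices whose averages in this round are largest in absolute value.
4. For each $i$, let $k_i$ be the round in which $i$ was dropped, and put $b_i=e^{\Lambda k_i}/f$.
5. For each $i$, sample $e_i$ a fresh $8^{k_i}n$ times. Let $\hat\mu_i$ be the average, clipped to $[-\hat r,\hat r]$.
6. Put $\mathcal C=\{x\in\mathcal X:\sum_i(|x_i|-b_i)_+\le\varepsilon/(24\hat r)\}$. Return the set (2), taken to be empty if $\mathcal C$ is empty.

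**Theorem 4.4.** *Suppose that Assumption 1 holds and $\mathcal X$ is $\Lambda$-spread. For all $\varepsilon>0$ and $\delta\in(0,1)$, Algorithm 1 is $(\varepsilon,\delta)$-PAC, and on every run*

$$\tau\le Cf\Big[1+\frac{\Lambda\sigma^2}{\varepsilon^2}\ln\frac2\delta\Big].$$

*Proof.* Since $|I_{k-1}|\le64f16^{-k}$, step 3 takes at most $\sum_{k\ge1}64f2^{-k}n=64fn$ samples. Step 5 takes no more. Adding the cost of step 1 gives the bound on $\tau$.

Condition on an outcome of step 1 that satisfies (4), and write $r=\|\mu\|_\infty$. If the algorithm returns in step 1, the oscillation of $g_\mu$ is at most $6r\le\varepsilon$, so the output is correct. Otherwise $r\ge\varepsilon/12$ and $\hat r\le2r$. Let $x^*=x(\mu)$.

*The candidate set contains $x^*$.* Fix $i$ and $k$ with $|x_i^*|>e^{\Lambda k}/f$, and condition on a history with $i\in I_{k-1}$. Put $\gamma=2^{-k-3}\Lambda^{-1/2}r$. Call an index *bad* if its average in round $k$ errs by at least $\gamma$. Each index is bad with probability at most $2e^{-2^ku}$, where $u=nr^2/(128\Lambda)$.

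Suppose that $i$ is dropped in round $k$ and is not bad. Then each retained index $j$ is either bad or satisfies (3) with $\theta=\mu$. At most $2f16^{-k}-1$ indices $j\ne i$ satisfy (3), so more than $2f16^{-k}$ indices are bad. By Markov's inequality, the latter event has probability at most $64e^{-2^ku}$. Hence $i$ is dropped in round $k$ with probability at most $66e^{-2^ku}$.

For large $C_0$ we have $u\ge1$. Summing over $k$ then gives $\mathbb P(|x_i^*|>b_i)\le66e^{-u}$. As $\|x^*\|_1\le3$ and $\hat r\le 2r$, another use of Markov's inequality yields

$$\mathbb P(x^*\notin\mathcal C)\le\frac{48r}{\varepsilon}\cdot198\,e^{-u}\le\frac\delta3 .$$

The last step holds for large $C_0$, because $u\ge C_0(r/\varepsilon)^2\ln(2/\delta)/128$ and $r/\varepsilon\ge1/12$.

*The estimate is accurate on $\mathcal C$.* Put $d_i=|\hat\mu_i-\mu_i|$ and $a=\varepsilon/36$. Clipping ensures $d_i\le2\hat r$ and does not increase the error. For $x\in\mathcal C$,

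$$|x^{\mathrm T}(\hat\mu-\mu)|\le2\hat r\sum_i(|x_i|-b_i)_++\sum_i\min(|x_i|,b_i)\,d_i\le\frac\varepsilon{12}+3a+Z,$$

where $Z=\sum_ib_i(d_i-a)_+$.

Condition on the outcome of step 3 and put $n_i=8^{k_i}n$. For large $C_0$ we have $n_ia^2\ge1$, and therefore

$$\mathbb E(d_i-a)_+\le\int_a^\infty2e^{-n_it^2/2}\,dt\le2a\,e^{-n_ia^2/2}.$$

It follows that, for large $C_0$,

$$\mathbb EZ\le2a\max_{k\ge1}\exp(\Lambda k-8^kna^2/2)\le a\delta .$$

So $Z\le3a$ with probability at least $1-\delta/3$. In that case $|x^{\mathrm T}(\hat\mu-\mu)|\le\varepsilon/4$ on $\mathcal C$.

The three failure probabilities sum to at most $\delta$. Outside these failures, (2) is correct. ∎

**Corollary 4.5.** *Let $\varepsilon\le\sigma$ and $\delta\le1/4$.*

1. *On $\mathcal X_\circ$ we have $N^*\asymp\sigma^2\varepsilon^{-2}f\ln(1/\delta)$.*
2. *On the unit $\ell_1$ ball we have $N^*\asymp\sigma^2\varepsilon^{-2}f\ln(f/\delta)$.*
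3. *At $\delta=1/4$, the supremum of $\sigma^2w^2/(\varepsilon^2N^*)$ over irreducible sets in $\mathbb R^f$ is of exact order $\ln f$.*

*Proof.* Part 1 combines Theorems 3.2 and 4.4 with Proposition 4.3. In part 2, the upper bound is Proposition 4.1. The lower bound is Lemma 3.3 with $n=f-1$, $\mu_\varnothing=2\varepsilon(1,\dots,1)$ and $v_j=p_j=e_j$. In part 3, Theorem 3.2 bounds the ratio by $C\ln f$, and $\mathcal X_\circ$ attains this order. ∎

The body $\mathcal X_\circ$ lies between the $\ell_1$ ball and three times that ball. So no geometric quantity that is stable under bounded distortion can determine $N^*$ up to a constant.

### 4.4 THE UNIT SPHERE

Let $\mathcal X$ be the unit sphere. The leading term of (1) is then $32\ln2\cdot\sigma^2f^2/\varepsilon^2\approx22.2\,\sigma^2f^2/\varepsilon^2$. The order $f^2$ is known to be necessary [Shamir, 2015; Maiti et al., 2026]. We show in Appendix C that the best constant is $1$.

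**Theorem 4.6.** *Fix $\varepsilon,\sigma>0$ and $\delta\in(0,1/2)$. Under either assumption, the smallest deterministic bound on $\tau$ that an $(\varepsilon,\delta)$-PAC algorithm on the unit sphere can have is $(1+o(1))\,\sigma^2f^2/\varepsilon^2$ as $f\to\infty$.*

The submitted version of Bhat and Amballa [2022] also states a bound for Gaussian noise that is linear in $f$ on the sphere. Theorem 4.6 shows that this statement cannot hold. Its proof applies Gaussian concentration to the uniform error without subtracting the mean. We have therefore used only the sub-Gaussian bound (1) for comparison.

## 5 POLYNOMIAL REWARDS IN ONE DECISION VARIABLE

Let $\mathcal D$ be a compact interval and $\phi(s)=(1,s,\dots,s^{f-1})$. Proposition 5.1 and Lemma D.1 of Bhat and Amballa [2022] give the following fact, which goes back to Fejér. For each $k\ge2$ there are $k$ nodes in $\mathcal D$ whose Lagrange basis polynomials satisfy

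$$l_1^2+\dots+l_k^2\le1\quad\text{on }\mathcal D. \tag{5}$$

Besides providing a sampling rule, these nodes provide hard instances.

**Theorem 5.1.** *Let $f\ge3$, $n=\lfloor(f-1)/2\rfloor$ and $\delta\le1/4$. Then*

$$\frac{\sigma^2n}{8\varepsilon^2}\ln\frac n\delta\ \le\ N^*\ \le\ f\Big\lceil\frac{128\sigma^2}{\varepsilon^2}\ln\frac{4f^2}\delta\Big\rceil .$$

*The upper bound is achieved under Assumption 1 by a fixed design.*

*Proof.* For the lower bound take $n+1$ nodes $p_j$ satisfying (5). Each $l_j^2$ has degree $2n\le f-1$, so it equals $g_{v_j}$ for some $v_j$, and $\sum_jl_j^4\le1$. For $J\subseteq\{1,\dots,n\}$, the polynomial $-2\varepsilon\sum_{j\in J}l_j^2$ is nonpositive. It equals $-2\varepsilon$ at the nodes indexed by $J$, and it vanishes at the other nodes, including $p_{n+1}$. Lemma 3.3 therefore applies with $\mu_\varnothing=0$.

For the upper bound rescale $\mathcal D$ to $[-1,1]$. Take $f$ nodes satisfying (5), sample each $k$ times, and interpolate the averages. By (5), the error at any fixed point is $k^{-1/2}$-sub-Gaussian.

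The error is a polynomial $P$ of degree less than $f$, so the Markov brothers' inequality gives $\|P'\|_\infty\le f^2\|P\|_\infty$. Hence $\|P\|_\infty$ is at most twice the maximum of $|P|$ over the midpoints of $2f^2$ equal subintervals. A union bound gives

$$\mathbb P(\|P\|_\infty>\varepsilon/4)\le4f^2e^{-k\varepsilon^2/128}.$$

Choose $k$ to make this at most $\delta$, and return (2) with $\mathcal C=\mathcal D$. ∎

## 6 CONCLUSION

Adaptive sampling can beat the best fixed design even when every optimal decision must be retained, but only by logarithmic factors. For irreducible sets the largest gain is of exact order $\ln f$, and SCREEN attains it. For arbitrary sets we have placed the largest gain between $c\ln f$ and $C\ln^4f$, and its exact order remains open. We also do not prove that the rate $f(\ln f)^{2/3}$ on the $\ell_q$ ball is optimal.

## References

J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

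J. Batson, D. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41, 2012.

S. P. Bhat and C. Amballa. Identifying near-optimal decisions in linear-in-parameter bandit models with continuous decision sets. *UAI*, 2022. Statement numbers refer to the submitted version.

P. Bizeul and B. Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog factors. Preprint, 2025.

R. Castro. Adaptive sensing performance lower bounds for sparse signal detection and support estimation. *Bernoulli*, 20, 2014.

R. Eldan and J. Lehec. Bounding the norm of a log-concave vector via thin-shell estimates. *Geometric Aspects of Functional Analysis*, 2014.

E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7, 2006.

R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

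Y. Jedra and A. Proutiere. Optimal best-arm identification in linear bandits. *NeurIPS*, 2020.

Z. Karnin, T. Koren and O. Somekh. Almost optimal exploration in multi-armed bandits. *ICML*, 2013.

J. Katz-Samuels, L. Jain, Z. Karnin and K. Jamieson. An empirical process approach to the union bound: practical algorithms for combinatorial and linear bandits. *NeurIPS*, 2020.

E. Kaufmann, O. Cappé and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 17, 2016.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12, 1960.

Z. Li, T. Ma, C. Hua and R. Zhu. Identifying all ε-best arms in (misspecified) linear bandits. arXiv:2510.00073, 2025.

A. Maiti, Y. Xu and K. Jamieson. On the power of adaptivity for ε-best arm identification in linear bandits. *COLT*, 2026. arXiv:2605.15663.

B. Mason, L. Jain, A. Tripathy and R. Nowak. Finding all ε-good arms in stochastic bandits. *NeurIPS*, 2020.

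J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France*, 93, 1965.

T. Rothvoss. Constructive discrepancy minimization for convex sets. *SIAM Journal on Computing*, 46, 2017.

O. Shamir. On the complexity of bandit linear optimization. *COLT*, 2015.

M. Soare, A. Lazaric and R. Munos. Best-arm identification in linear bandits. *NeurIPS*, 2014.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A PROOFS FOR SECTION 3

Write $h(\theta)=\max g_\theta-\min g_\theta$. This is a seminorm on $\mathbb R^f$. Its subdifferential $\partial h(\theta)$ is the convex hull of the vectors $\phi(s)-\phi(s')$, where $s$ maximizes and $s'$ minimizes $g_\theta$.

We use the following observation twice. If $V_\xi v=0$ and $v\ne0$, then $g_v$ vanishes on the support of $\xi$ but not everywhere, so $h(v)>0$.

### A.1 Bounds by change of measure

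For an event $E$ determined at time $\tau$, the change-of-measure inequality [Kaufmann et al., 2016, Lemma 19] and the Gaussian divergence formula give

$$\tfrac12\,\mathbb E_\mu\sum_{t\le\tau}\big(g_\mu(s_t)-g_{\mu'}(s_t)\big)^2\ge\mathrm{kl}\big(\mathbb P_\mu(E),\mathbb P_{\mu'}(E)\big). \tag{6}$$

Here $\mathrm{kl}$ is the Bernoulli divergence. For $\delta\le1/4$ and $n\ge1$,

$$\mathrm{kl}(1-\delta,\delta/n)\ge\tfrac34\ln(n/\delta)-\ln2\ge\tfrac14\ln(n/\delta). \tag{7}$$

*Proof of Lemma 3.3.* Put $\hat J=\{j:p_j\notin S\}$. Under $\mu_J$ we have $\hat J=J$ with probability at least $1-\delta$. The $n$ events $\{\hat J=J\triangle\{j\}\}$ are disjoint errors under $\mu_J$. Hence the average of $\mathbb P_{\mu_{J\triangle\{j\}}}(\hat J=J)$ over all pairs $(J,j)$ is at most $\delta/n$.

Apply (6) to $\mu_J$, $\mu_{J\triangle\{j\}}$ and $E=\{\hat J=J\}$, and average over $(J,j)$. The left side is at most $2\varepsilon^2\sup_\mu\mathbb E_\mu\tau/n$. By joint convexity and monotonicity of $\mathrm{kl}$, the right side is at least $\mathrm{kl}(1-\delta,\delta/n)$. Now use (7). ∎

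The next lemma is a version of a bound of Maiti et al. [2026].

**Lemma A.1.** *If $\delta\le1/4$, then $N^*\ge f\ln(1/\delta)/(8\varepsilon^2)$.*

*Proof.* Write $\mathbb E_0\sum_{t\le\tau}x_tx_t^{\mathrm T}=\mathbb E_0(\tau)V_\xi$ for a design $\xi$. We claim that some $v$ has $h(v)\ge2\varepsilon$ and $v^{\mathrm T}V_\xi v\le4\varepsilon^2/f$.

If $V_\xi$ is singular, scale a null vector. Otherwise choose coordinates with $V_\xi=I$. The mean of $\xi$ then has norm at most $1$, so two independent draws from $\xi$ have mean squared distance at least $2(f-1)\ge f$. Pick $x,x'\in\mathcal X$ with $|x-x'|^2\ge f$, and put $v=2\varepsilon(x-x')/|x-x'|^2$.

The event $\{S=\mathcal D\}$ has probability at least $1-\delta$ under the parameter $0$ and at most $\delta$ under $v$. Apply (6) and (7). ∎

### A.2 Proximal priors

For a seminorm $\nu$ on $\mathbb R^n$ and $\beta>0$, define

$$\psi(z)=\arg\min_u\big\{\beta\nu(u)+\tfrac12|z-u|^2\big\},\qquad M(\beta)=\mathbb E\,\nu(\psi(G)).$$

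We recall the standard properties of this map [Moreau, 1965]. It is odd and $1$-Lipschitz, and it is the gradient of a convex function. So its Jacobian is symmetric, with $0\preceq\nabla\psi\preceq I$ almost everywhere. Moreover,

$$v(z):=\frac{z-\psi(z)}\beta\in\partial\nu(\psi(z)),\qquad v(z)^{\mathrm T}\psi(z)=\nu(\psi(z)). \tag{8}$$

**Proposition A.2.** *Let $W:\mathbb R^n\to\mathbb R^f$ be linear, with $|W^{\mathrm T}x|\le R$ on $\mathcal X$ for some $R>0$. Take $\nu=h\circ W$, and suppose that $M=M(\beta)\ge R$. If $\delta\le1/4$, then*

$$N^*\ge\frac{c\,\beta M^3}{R^2\varepsilon^2}.$$

*Proof.* *Step 1: amplification.* Take a PAC algorithm with $\sup_\mu\mathbb E_\mu\tau\le N$. Abort it if it asks for more than $12N$ samples. Its error probability is then at most $1/3$.

Repeat it a fixed odd number of times, and keep the decisions that appear in a majority of the outputs. The result is correct whenever a majority of the runs are, so we may make the error probability at most $10^{-4}$.

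Do all this a second time with the rewards negated. After padding, we have a procedure with a fixed number $T\le CN$ of samples. It returns two sets that are correct for $\mu$ and $-\mu$ respectively, with probability at least $1-2\cdot10^{-4}$.

*Step 2: correctness forces information about $G$.* Let $\kappa=8\varepsilon/M$ and draw $\mu=\kappa W\psi(G)$. Let $\mathcal F$ be the entire history, including internal randomization. Let $G'$ be a conditionally independent copy of $G$ given $\mathcal F$, and put $\mu'=\kappa W\psi(G')$. Define

$$\Delta=\nu(\psi(G))-\psi(G)^{\mathrm T}v(G').$$

With probability at least $1-4\cdot10^{-4}$, the outputs are correct for both $\pm\mu$ and $\pm\mu'$. In that case every maximizer of $g_{\mu'}$ is $\varepsilon$-optimal for $\mu$, and every minimizer of $g_{\mu'}$ is $\varepsilon$-optimal for $-\mu$. Thus $h(\mu)-\mu^{\mathrm T}y\le2\varepsilon$ for all $y\in\partial h(\mu')$. By (8) we have $v(G')\in W^{\mathrm T}\partial h(\mu')$, so $\Delta\le2\varepsilon/\kappa=M/4$.

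In all cases $\Delta\le2\nu(\psi(G))$. The function $\nu\circ\psi$ is $2R$-Lipschitz, so the Gaussian Poincaré inequality gives $\mathbb E\,\nu(\psi(G))^2\le M^2+4R^2\le5M^2$. By Cauchy–Schwarz,

$$\mathbb E\Delta\le M/4+2\sqrt5\,M\sqrt{4\cdot10^{-4}}\le M/2 .$$

Let $\bar G,\bar\psi,\bar v$ be the conditional expectations of $G,\psi(G),v(G)$ given $\mathcal F$. Conditional independence gives $\mathbb E\Delta=M-\mathbb E\,\bar\psi^{\mathrm T}\bar v$. Since $\bar G=\bar\psi+\beta\bar v$, we have $|\bar G|^2\ge4\beta\,\bar\psi^{\mathrm T}\bar v$. Therefore

$$\mathbb E|\bar G|^2\ge2\beta M. \tag{9}$$

*Step 3: sampling gives little information about $G$.* We use the integration by parts behind the van Trees inequality [Gill and Levit, 1995]. The sampling rule does not depend on $G$ except through the history. So the posterior density of $G$ with respect to Gaussian measure is proportional to

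$$\mathcal L(z)=\exp\Big(-\tfrac12\sum_{t\le T}\big(y_t-\kappa x_t^{\mathrm T}W\psi(z)\big)^2\Big).$$

For each history, $\mathcal L$ is positive, bounded and Lipschitz. Gaussian integration by parts gives $\bar G=\mathbb E[\nabla\ln\mathcal L(G)\mid\mathcal F]$, where

$$\nabla\ln\mathcal L(G)=\kappa\,\nabla\psi(G)\sum_{t\le T}\eta_tW^{\mathrm T}x_t .$$

The summands are martingale differences, and $\nabla\psi$ is a contraction. By Jensen's inequality, $\mathbb E|\bar G|^2\le\kappa^2R^2T$. Together with (9), this gives $T\ge\beta M^3/(32R^2\varepsilon^2)$. ∎

### A.3 Choosing the prior

We must show that the proximal map does not reduce the seminorm too much. The method of the next lemma, which controls a matrix martingale up to time $c/\ln n$ and compares with Brownian motion, comes from work on log-concave vectors [Eldan and Lehec, 2014; Bizeul and Klartag, 2025].

**Lemma A.3.** *If $\mathbb E\nabla\psi(G)\succeq I/2$, then*

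$$\mathbb E\,\nu(\psi(G))\ge\frac{\mathbb E\,\nu(G)}{64\sqrt{\ln2n}}.$$

*Proof.* Let $B$ be a standard Brownian motion in $\mathbb R^n$. Put

$$Y_s=\mathbb E[\psi(B_1)\mid B_s],\qquad A_s=\mathbb E[\nabla\psi(B_1)\mid B_s].$$

Then $Y_0=0$ and $A_0\succeq I/2$. For $s<1$, Itô's formula gives $dY_s=A_s\,dB_s$ and $dA_s=\sum_kD_{k,s}\,dB_s^k$, with symmetric matrices

$$D_{k,s}=(1-s)^{-1/2}\,\mathbb E_G\big[G_k\nabla\psi(B_s+\sqrt{1-s}\,G)\big].$$

Bessel's inequality gives $\sum_k|D_{k,s}u|^2\le|u|^2/(1-s)$ for each $u$. Hence $\sum_kD_{k,s}^2\preceq2I$ for $s\le1/2$.

For symmetric $X$ and $D$, the second derivative of $\operatorname{tr}e^X$ in the direction $D$ is at most $\operatorname{tr}(e^XD^2)$. To see this, diagonalize $X$ and use $(e^x-e^y)/(x-y)\le(e^x+e^y)/2$. It follows that, for any $a>0$,

$$e^{-a^2s}\operatorname{tr}e^{a(A_0-A_s)}$$

is a supermartingale on $[0,1/2]$ starting at $n$.

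Put $t=1/(64\ln2n)$ and $a=1/(8t)$. Let $\zeta$ be the first time at which $A_s$ has an eigenvalue at most $1/4$. If $\zeta\le t$, the supermartingale at time $\zeta$ is at least $e^{a/4-a^2t}=2n$. So $\mathbb P(\zeta\le t)\le1/2$.

Define

$$Z_s=Y_{s\wedge\zeta}+\tfrac14(B_s-B_{s\wedge\zeta}),\qquad F(s,z)=\mathbb E\,\nu\big(z+\tfrac14\sqrt{t-s}\,G\big).$$

Then $dZ_s=\tilde A_s\,dB_s$ with $\tilde A_s\succeq I/4$. The function $F$ is convex and Lipschitz in $z$, and smooth for $s<t$. The drift of $F(s,Z_s)$ is $\frac12\operatorname{tr}[(\tilde A_s^2-I/16)\nabla^2F]\ge0$. Consequently,

$$\frac{\sqrt t}4\,\mathbb E\,\nu(G)\le\mathbb E\,\nu(Z_t)\le\mathbb E\,\nu(Y_{t\wedge\zeta})+\frac{\sqrt t}4\,\mathbb P(\zeta\le t)\,\mathbb E\,\nu(G).$$

By Jensen's inequality, $\mathbb E\,\nu(Y_{t\wedge\zeta})\le\mathbb E\,\nu(\psi(G))$. Rearranging proves the lemma. ∎

The hypothesis of Lemma A.3 need not hold for a given seminorm. We enforce it by shrinking some directions, chosen by a fixed-point argument. Let $\mathcal U$ be the set of symmetric $n\times n$ matrices $U$ with $0\preceq U\preceq I$.

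**Lemma A.4.** *Let $\lambda>0$, and let $\nu_0$ be a seminorm on $\mathbb R^n$ with $\mathbb E\,\nu_0(UG)\ge\lambda\operatorname{tr}U$ for all $U\in\mathcal U$. Put $b=\lambda n/(128\sqrt{\ln2n})$. Then there are $U\in\mathcal U$ and $\beta>0$ such that, for $\nu=\nu_0\circ U$,*

$$\beta M(\beta)^3\ge nb^2/12^3\qquad\text{and}\qquad M(\beta)\ge b/12 .$$

*Proof.* Put $\beta_0=n/b$. For $U\in\mathcal U$, let $\psi_U$ be the proximal map of $\beta_0\,\nu_0\circ U$, and let

$$A(U)=\mathbb E\nabla\psi_U(G)=\mathbb E[\psi_U(G)G^{\mathrm T}].$$

The point $\psi_U(z)$ depends continuously on $U$ and has norm at most $|z|$. So $A(\cdot)$ is continuous, by dominated convergence.

Let $\Pi$ be the Frobenius projection onto $\mathcal U$. By Brouwer's theorem, $U\mapsto\Pi(U+A(U)-I/2)$ has a fixed point $U$. Write $A=A(U)$ and $\psi=\psi_U$. The fixed-point equation says that $U$ maximizes $U'\mapsto\operatorname{tr}[(A-I/2)U']$ over $\mathcal U$. Hence a unit eigenvector $u$ of $A$ has $u^{\mathrm T}Uu=1$ if its eigenvalue exceeds $1/2$, and $Uu=0$ if its eigenvalue is below $1/2$.

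The second case cannot occur. If $Uu=0$, then $\nu$ is invariant under translation along $u$. So $u^{\mathrm T}\psi(z)=u^{\mathrm T}z$, which gives $u^{\mathrm T}Au=1$. Thus $A\succeq I/2$. Since also $A\preceq I$, at most $2\operatorname{tr}(I-A)$ eigenvalues equal $1/2$, and so

$$\operatorname{tr}U\ge n-2\operatorname{tr}(I-A).$$

By (8),

$$\operatorname{tr}(I-A)=\mathbb E\,G^{\mathrm T}(G-\psi(G))=\beta_0M(\beta_0)+\mathbb E|G-\psi(G)|^2. \tag{10}$$

Suppose that $\operatorname{tr}(I-A)\le n/4$. Then $\operatorname{tr}U\ge n/2$, and Lemma A.3 gives $M(\beta_0)\ge b$. The right side of (10) is then at least $n$, a contradiction. Hence $\operatorname{tr}(I-A)>n/4$.

Now keep $U$ fixed and let $\beta$ vary. The function

$$\Phi(\beta)=\mathbb E\min_u\big\{\beta\nu(u)+\tfrac12|G-u|^2\big\}$$

is concave, tends to $0$ as $\beta\downarrow0$, and has supergradient $M(\beta)$. By (10),

$$\int_0^{\beta_0}M(\beta)\,d\beta=\Phi(\beta_0)\ge\tfrac12\operatorname{tr}(I-A)>\frac n8=\int_0^{\beta_0}\frac1{12}\Big(\frac{nb^2}\beta\Big)^{1/3}d\beta .$$

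So some $\beta\in(0,\beta_0]$ satisfies $M(\beta)\ge\frac1{12}(nb^2/\beta)^{1/3}\ge b/12$. ∎

### A.4 Proof of Theorem 3.2

In view of Lemma A.1, it suffices to prove the term involving $w$.

In any coordinates, put $H=\mathbb E[\nabla h(G)G^{\mathrm T}]$. This is the Hessian at $0$ of the convex function $z\mapsto\mathbb E\,h(z+G)$, so it is symmetric and positive semidefinite. Homogeneity gives $\operatorname{tr}H=\mathbb E\,h(G)$. Also $h(y)\ge\nabla h(G)^{\mathrm T}y$ for all $y$, so $\mathbb E\,h(QG)\ge\operatorname{tr}(HQ)$ for every symmetric $Q$.

Let $\lambda_1\ge\dots\ge\lambda_f$ be the eigenvalues of $H$, and fix $n$ with $\lambda_n>0$. Let the columns of $P\in\mathbb R^{f\times n}$ be orthonormal eigenvectors for $\lambda_1,\dots,\lambda_n$. Suppose that $|P^{\mathrm T}x|\le R$ on $\mathcal X$. We claim that

$$N^*\ge\frac{c\,n^3\lambda_n^2}{R^2\varepsilon^2\ln f}. \tag{11}$$

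Taking $Q=PUP^{\mathrm T}$ shows that $\nu_0=h\circ P$ satisfies the hypothesis of Lemma A.4 with $\lambda=\lambda_n$. Let $b,U,\beta$ be as in that lemma. If $b\ge12R$, then Proposition A.2 with $W=PU$ gives $N^*\ge c\,nb^2/(R^2\varepsilon^2)$. If $b<12R$, then $nb^2/R^2\le144f$, and the same inequality follows from Lemma A.1. This proves (11).

*Irreducible sets.* Scale $\mathcal X$ so that $\max_{\mathcal X}|x|^2=f$, and replace the symmetry group by its closure. A symmetric matrix commuting with the group is a multiple of $I$, because its eigenspaces are invariant.

The Haar measure on the orbit of a longest vector is therefore a design with $V_\xi=I$. This gives $\mathbb E\,h(G)\ge2w$. The matrix $H$ also commutes with the group, so $\lambda_f=\operatorname{tr}H/f\ge2w/f$. With $n=f$ and $R^2=f$, (11) gives $N^*\ge cw^2/(\varepsilon^2\ln f)$.

*Arbitrary sets.* The matrices $V_\xi$ form a compact set. If $u$ is a unit eigenvector of $V_\xi\succ0$ with eigenvalue $\rho$, then Jensen's inequality gives $\mathbb E\,h(V_\xi^{-1/2}G)\ge c\,h(u)/\sqrt\rho$. By the observation at the start of this appendix, the width therefore tends to infinity as $V_\xi$ approaches a singular matrix. So the infimum defining $w$ is attained.

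Choose coordinates in which a minimizer has $V_\xi=I$. Then $\operatorname{tr}H=2w$. For $x\in\mathcal X$, the matrix $V_t=(1-t)I+txx^{\mathrm T}$ comes from a design. Optimality and dominated convergence give

$$0\le\frac d{dt}\Big|_{t=0+}\mathbb E\,h(V_t^{-1/2}G)=\tfrac12\big(\operatorname{tr}H-x^{\mathrm T}Hx\big).$$

Hence $\lambda_n|P^{\mathrm T}x|^2\le x^{\mathrm T}Hx\le2w$, and we may take $R^2=2w/\lambda_n$.

Since $\sum_n\lambda_n=2w$ and $\sum_{n\le f}1/n\le1+\ln f$, some $n$ has $n\lambda_n\ge2w/(1+\ln f)$. For this $n$, (11) gives

$$N^*\ge\frac{c\,(n\lambda_n)^3}{w\,\varepsilon^2\ln f}\ge\frac{c\,w^2}{\varepsilon^2\ln^4f}.\qquad∎$$

## B PROOFS FOR SECTIONS 4.1 AND 4.2

*Proof of Proposition 4.1.* We use two published results.

- Any finite sum $\Sigma=\sum_iu_iu_i^{\mathrm T}$ in $\mathbb R^d$ has a nonnegative reweighting with at most $4d$ terms that lies between $\Sigma$ and $9\Sigma$ [Batson et al., 2012].
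- Suppose a centered process on a bounded Euclidean set has increments that are sub-Gaussian with parameter equal to the distance. With probability $1-\delta$, its oscillation is at most $C(\text{Gaussian width}+\text{diameter}\cdot\sqrt{\ln(2/\delta)})$. This is Talagrand's comparison inequality [Vershynin, 2018, Sections 8.5–8.6].

Let $\xi$ be the average of a design attaining $w$ and a Kiefer–Wolfowitz design. By Carathéodory's theorem we may take it finitely supported. Apply the first result to the vectors $\sqrt{\xi(x)}\,(x,1)$. This gives weights $a_x$ on at most $4(f+1)$ points, with $\sum a_x\le9$ and $\sum a_xxx^{\mathrm T}\succeq V_\xi$.

Sample each such $x$ exactly $\lceil ka_x\rceil$ times, for a total of at most $9k+4(f+1)$ samples. The Gram matrix dominates $kV_\xi$. Apply the second result to the least-squares error, indexed by $(kV_\xi)^{-1/2}\mathcal X$. With probability $1-\delta$, the oscillation of $g_{\hat\mu}-g_\mu$ is at most $C(w+\sqrt{f\ln(2/\delta)})/\sqrt k$. Choose $k$ to make this at most $\varepsilon/2$, and return (2) with $\mathcal C=\mathcal D$. ∎

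*Proof of Proposition 4.3.* *The body $\mathcal X_\circ$.* The set $\mathcal B$ is compact and convex, and $[-\frac13,\frac13]^f\subseteq\mathcal B\subseteq[-1,1]^f$. Taking polars gives condition 1.

Write $\theta\ne0$ as $\rho z$, with $z$ on the boundary of $\mathcal B$ and $\rho\ge\|\theta\|_\infty$. Put $d_i=1-z_i^2$, so that $\sum_id_i^{-4}=2f$. The boundary is smooth, so the maximizer is the unique normalized outer normal

$$x_i(\theta)=\frac{z_id_i^{-5}}{\sum_lz_l^2d_l^{-5}}.$$

Convexity of $t\mapsto(1-t)^{-4}$ gives $4z_l^2d_l^{-5}\ge d_l^{-4}-1$. So the denominator is at least $f/4$, and $|x_i(\theta)|\le4d_i^{-5}/f$.

Suppose that $|x_i(\theta)|>e^{9k}/f$. Since $e^{9k}\ge4\cdot32^{k+1}$, we get $d_i<2^{-k-1}$. If $j$ satisfies (3), then $|z_j|>|z_i|-2^{-k-2}$, and so $d_j<d_i+2^{-k-1}<2^{-k}$. As $\sum_jd_j^{-4}=2f$, there are at most $2f16^{-k}$ such indices.

*The $\ell_q$ ball.* On this ball $\|x\|_1\le f^{1/p}<3$. With $z=\theta/\|\theta\|_p$, the unique maximizer satisfies $|x_i(\theta)|=|z_i|^{p-1}$. Put $\Lambda=4p^{2/3}>6$.

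Suppose that $|x_i(\theta)|>e^{\Lambda k}/f$. Then $|z_i|>f^{-2/p}>1/8$. If $j$ satisfies (3), then

$$|z_j|>|z_i|-\tfrac18\Lambda^{-1/2}\ge(1-\Lambda^{-1/2})|z_i|\ge e^{-2/\sqrt\Lambda}|z_i|.$$

Since $2p/\sqrt\Lambda=\Lambda/4$, this gives $|x_j(\theta)|>e^{3\Lambda k/4}/f>90^k/f$. As $\|x(\theta)\|_1\le 3$, there are at most $3f90^{-k}\le2f16^{-k}$ such indices. ∎

## C PROOF OF THEOREM 4.6

Fix $\kappa\in(0,1/8)$. All limits are as $f\to\infty$.

*Upper bound.* Let $k$ be the smallest even integer that is at least $f/((1-4\kappa)\varepsilon)^2$. Sample each $e_i$ exactly $k$ times. Let $\hat\mu$ be the vector of averages, and let $\hat\mu^{(1)},\hat\mu^{(2)}$ be the averages over the two halves of the samples. Put

$$\hat\rho=\sqrt{\big(\hat\mu^{(1)\mathrm T}\hat\mu^{(2)}\big)_+}.$$

Return the whole sphere if $\hat\rho\le\varepsilon/4$. Otherwise return the cap $\{s:s^{\mathrm T}\hat\mu\ge\hat\rho-2\kappa\varepsilon\}$.

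Write $\rho=|\mu|$, fix a maximizer $s^*$, and put $\Delta=\hat\mu^{(1)\mathrm T}\hat\mu^{(2)}-\rho^2$. Then

$$\mathbb E\Delta^2\le\frac{4\rho^2}k+\frac{4f}{k^2},\qquad|\hat\rho-\rho|\le\min\big(|\Delta|/\rho,\ \sqrt{|\Delta|}\big).$$

Use the first term of the minimum when $\rho\ge f^{1/4}/\sqrt k$, and the second otherwise. This gives $\mathbb E|\hat\rho-\rho|\le Cf^{1/4}/\sqrt k\le C\varepsilon f^{-1/4}$.

The centered variable $s^{*\mathrm T}(\hat\mu-\mu)$ has variance at most $\varepsilon^2/f$. The variable $|\hat\mu-\mu|^2$ has mean at most $(1-4\kappa)^2\varepsilon^2$ and variance at most $C\varepsilon^4/f$. So, with probability tending to $1$ uniformly in $\mu$ and the noise law,

$$|\hat\rho-\rho|\le\kappa\varepsilon,\qquad|s^{*\mathrm T}(\hat\mu-\mu)|\le\kappa\varepsilon,\qquad|\hat\mu-\mu|\le(1-3\kappa)\varepsilon .$$

Assume these three bounds. If $\hat\rho\le\varepsilon/4$, then $\rho\le\varepsilon/2$ and every decision is $\varepsilon$-optimal. Otherwise $\mu\ne0$, so $s^*$ is the only maximizer, and it lies in the cap. Every $s$ in the cap satisfies

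$$s^{\mathrm T}\mu\ge\rho-3\kappa\varepsilon-|\hat\mu-\mu|\ge\rho-\varepsilon .$$

The output is therefore correct, and $\tau\le f^2/((1-4\kappa)\varepsilon)^2+2f$.

*Lower bound.* Suppose that, for arbitrarily large $f$, some PAC algorithm under Gaussian noise always stops within $(1-\kappa)f^2/\varepsilon^2$ epochs. Draw $\mu\sim\mathcal N(0,\varepsilon^2I/f)$. Whatever the sampling rule, the posterior is $\mathcal N(\bar\mu,\Sigma)$ with

$$\Sigma^{-1}=f\varepsilon^{-2}I+\sum_{t\le\tau}x_tx_t^{\mathrm T},\qquad\operatorname{tr}\Sigma\ge\frac{f^2}{\operatorname{tr}\Sigma^{-1}}\ge\frac{\varepsilon^2}{2-\kappa}.$$

The reflection $\mu'=2\bar\mu-\mu$ has the same joint law with the history as $\mu$. So the output is correct for both parameters with probability at least $1-2\delta>0$. On that event, $\mu'/|\mu'|$ is $\varepsilon$-optimal for $\mu$.

On the other hand, $|\mu|$ and $|\mu'|$ tend to $\varepsilon$ in probability. Given the history, $|\mu-\bar\mu|^2$ has mean $\operatorname{tr}\Sigma$ and variance $2\operatorname{tr}\Sigma^2\le2\varepsilon^4/f$. Hence, with an error term that tends to $0$ in probability,

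$$|\mu|-\frac{\mu^{\mathrm T}\mu'}{|\mu'|}=\frac{4|\mu-\bar\mu|^2-(|\mu|-|\mu'|)^2}{2|\mu'|}\ge\frac{2\varepsilon}{2-\kappa}-o(1).$$

The right side exceeds $\varepsilon$ with probability tending to $1$, which is a contradiction. Letting $\kappa\downarrow0$ in both bounds completes the proof. ∎
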